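# Closed-form formulas for Stiefel geodesics: size, structure and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann and Hüper expressed the geodesics of the Stiefel manifold $St(n,p)$, for a one-parameter family of metrics, through exponentials of skew-symmetric matrices of size at most $2p$. Because of a QR-decomposition, the larger of these matrices is not differentiable at the zero tangent vector. We prove limits on improving this formula among exact formulas built from algebraic operations, exponentials and logarithms. All bounds hold for every metric in the family.

Suppose first that all exponentiated quantities and all logarithms are differentiable at zero. (1) For $n\ge5$ and $3\le p<n$, skew-symmetric exponentials need size $n$, which is sharp. (2) For $2\le p\le n-4$, arbitrary exponentials need size $n-3$, unless an exponentiated matrix is defective at zero.

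Next let $5\le p\le n/2$, and consider the matrices whose exponentials or eigenvalues are taken. (3) If they are skew-symmetric, the size $2p$ is optimal. (4) If they are real, normal, and rational or analytic at zero, one of them has size greater than $n/2$.

## 1. Introduction

The Riemannian exponential is a basic routine in optimization and interpolation on the Stiefel manifold, and the algorithms for the Riemannian logarithm in [8, 14] start from a closed-form expression for it. Zimmermann and Hüper [14] gave an expression that is *structured*, in that only skew-symmetric matrices are exponentiated, and *reduced*, in that their size does not depend on $n$.

The reduction rests on factoring the normal component of the tangent vector $\Delta$. The factors are not differentiable at $\Delta=0$, the center of the normal coordinates, although the exponential itself is analytic. The other known expressions avoid the factorization, but they give up either the small size or the skew-symmetry. This leads to our question:

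> Can a formula for the Stiefel geodesics be structured, reduced and smooth at once?

**Original contributions.** The class of formulas is specified in Definitions 2.1 and 2.2. It permits any finite number of steps, nested in any way.

- For $n\ge5$ and $3\le p<n$, a structured formula that is differentiable at $0$ contains an exponential of size at least $n$ (Theorem 3.4). Thus not even one row can be saved. With Lipschitz continuity in place of differentiability, size $2p$ suffices when $n\ge 2p$.
- For $2\le p\le n-4$, a formula that is differentiable at $0$ and has all exponentials of size less than $n-3$ exponentiates a matrix that is defective at $0$ (Theorem 3.5). The Jordan blocks in the formula of Edelman, Arias and Smith [3] are therefore unavoidable at that size.
- For $5\le p\le n/2$, the size $2p$ of [14] is optimal among formulas that take exponentials and eigenvalues only of skew-symmetric matrices (Theorem 3.8).
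- For $5\le p\le n/2$, other elementary matrix functions do not remove the dependence on $n$. If they are applied to real normal matrices that are rational in $\Delta$ or analytic at $0$, a size greater than $n/2$ is needed (Theorem 3.10).

**Related work.** The known formulas are due to [3, 4, 5, 10, 14]. We know of no earlier lower bound on their size. Wang and Lim [13] proved that the canonical Stiefel *logarithm* has no closed form for $2\le p\le n-2$. For the exponential, closed forms exist, and the issue is which matrices they must contain.

The closest lower bound is Kummer's [7]: a real symmetric pencil describing the unit ball of $\mathbb R^N$ has size greater than $2^k$ if $N>2^k$. As in that work, Theorem 3.10 relies on Pfister's theory of sums of squares. Bounding a matrix size by the rank of a Hessian is an idea of Mignon and Ressayre [9]. In both works, the given polynomial divides one determinant. In our setting the relevant eigenvalues may be assembled from those of many nonlinear matrix functions, so we examine the points where eigenvalues collide.

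**Notational specifics.** We write $\exp_m$ for the matrix exponential and $\operatorname{skew}(m)$ for the real skew-symmetric $m\times m$ matrices. A *pencil* is a linear matrix-valued map. The rank of a complex-valued quadratic form is the rank of its symmetric coefficient matrix. A sum of $r$ products of linear forms has rank at most $2r$.

## 2. The Stiefel manifold

Let $St(n,p)=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}$. We fix $U$ and an orthogonal completion $(U\,|\,U^\perp)$. After a constant change of basis, this completion is $I_n$. The tangent space $T_U$ consists of the matrices $\Delta=UA+U^\perp H$ with $A\in\operatorname{skew}(p)$ and $H\in\mathbb R^{(n-p)\times p}$. The independent entries of $A$ and $H$ are the coordinates $x$. The metrics of [4] are
$$\langle\Delta,\Delta\rangle^\alpha=\tfrac1{2(\alpha+1)}\operatorname{tr}A^TA+\operatorname{tr}H^TH .$$
The values $\alpha=-\frac12$ and $\alpha=0$ give the Euclidean and the canonical metric. Throughout, $\alpha\neq-1$ is fixed, $\mu=\alpha/(\alpha+1)$ and $\widehat A=A/(\alpha+1)$.

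### Formulas for the Stiefel exponential: the state of the art

The formula of [4, 5] reads
$$\operatorname{Exp}_U^\alpha(\Delta)=\exp_m(v)\,U\exp_m(\mu A),\qquad v=\begin{pmatrix}\widehat A&-H^T\\H&0\end{pmatrix}.\tag{2.1}$$
It is structured and smooth, and has size $n$. For $n\ge2p$, a compact QR-decomposition $U^\perp H=QB$ gives the structured and reduced formula of [14], found independently in [10]:
$$\operatorname{Exp}_U^\alpha(\Delta)=(U\,|\,Q)\exp_m\begin{pmatrix}\widehat A&-B^T\\B&0\end{pmatrix}\begin{pmatrix}\exp_m(\mu A)\\0\end{pmatrix}.\tag{2.2}$$
Up to a change of basis, the smooth and reduced formula of [3, 10] is
$$\operatorname{Exp}_U^\alpha(\Delta)=(U\,|\,U^\perp H)\exp_m\begin{pmatrix}\widehat A&-H^TH\\I_p&0\end{pmatrix}\begin{pmatrix}\exp_m(\mu A)\\0\end{pmatrix}.\tag{2.3}$$
At $\Delta=0$, it exponentiates a nonzero nilpotent matrix.

The map $\Delta\mapsto v$ identifies $T_U$ with
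$$V_p=\{v\in\operatorname{skew}(n)\mid v_{jk}=0\text{ for }j,k>p\},$$
and $V_2\subset V_3\subset\cdots$. An element of $V_2$ is given by $a=v_{21}$ and the vectors $b_1,b_2$ formed by the last $n-2$ entries of its first two columns. With $\Gamma=(b_j^Tb_k)_{j,k\le2}$, a Schur complement yields
$$\det(\lambda I-v)=\lambda^{n-4}\bigl(\lambda^4+(a^2+\operatorname{tr}\Gamma)\lambda^2+\det\Gamma\bigr).\tag{2.4}$$

### The class of closed-form formulas

**Definition 2.1.** Let $D\subset T_U$ be nonempty, open and connected. A *formula* on $D$ is a finite list of real-analytic functions $D\to\mathbb C$. It begins with the coordinates and some constants, contains the entries of $\operatorname{Exp}_U^\alpha$, and grows by steps of four kinds.

1. An *arithmetic step* appends a sum, product, quotient or $k$th root of earlier members.
2. A *scalar step* appends one of two functions $y,e^y$, the other being an earlier member.
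3. A *spectral step* appends an eigenvalue of a matrix $X$ of earlier members.
4. An *exponential step* appends the entries of $\exp_m(X)$ for such a matrix $X$.

In steps 3 and 4, $X$ is the *generator*, and its size is the *size* of the step. The formula is *structured* if the generators of all exponential steps are real and skew-symmetric.

Gram–Schmidt orthogonalization takes only arithmetic steps. Spectral steps on companion matrices provide all algebraic functions. Since $D$ may be small, the definition also covers a single branch of a procedure with case distinctions.

**Definition 2.2.** A formula is *differentiable at $0$* if $D$ contains $\{tv\mid v\in C,\ 0<t\le1\}$ for a nonempty open set $C$, and the following holds. Whenever $X$ is the generator of an exponential step or the function $y$ of a scalar step,
$$X(tv)=X_0+tX_1(v)+o(t)\qquad(v\in C,\ t\downarrow0),\tag{2.5}$$
with $X_0$ constant and $X_1$ linear.

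No regularity at $0$ is demanded of the other intermediate results.

## 3. Lower bounds on the size of formulas for the Stiefel exponential

We extend the given formula by the *auxiliary step* $\exp_m(-\mu A)$ and a matrix product. By (2.1), it then contains the entries of $\exp_m(v)U$. The conclusions of the theorems refer to the original formula.

We also fix a ball $D'\subset D$ on which the eigenvalues of $v$ and of all generators are analytic and have constant multiplicities. Function fields are taken inside the field of quotients of analytic functions on $D'$.

### 3.1 The exponents of a formula

The *exponents* are the functions $y$ of the scalar steps and the eigenvalues of the generators of the exponential steps. The next lemma is a version of Risch's structure theorem [12].

We derive it from Ax's theorem [2, Theorem 3]: if analytic functions $y_1,\dots,y_N$ are $\mathbb Q$-linearly independent modulo constants and their Jacobian has generic rank $r$, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(y,e^y)\ge N+r$. One can choose $\dim T_U-r$ coordinates whose differentials are independent modulo the $dy_j$. These coordinates are algebraically independent over $\mathbb C(y,e^y)$, so
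$$\operatorname{trdeg}_{\mathbb C(x)}\mathbb C(x,y,e^y)\ge N.\tag{3.1}$$

**Lemma 3.1.** *On $D'$, every nonzero eigenvalue of $v$ has the form $\lambda=c_0+\sum_jc_jy_j$ with $c_0\in\mathbb C$, $c_j\in\mathbb Q$ and exponents $y_j$.*

*Proof.* Adjoin the pairs $(y_j,e^{y_j})$ to $\mathbb C(x)$ in order of occurrence, and call the result $E$. By Hermite interpolation, $\exp_m(X)$ is rational in $X$, its eigenvalues and their exponentials. By induction, each member of the formula is algebraic over the field built so far, and so is one component of each new pair.

A pair therefore raises the transcendence degree by at most one. It does not raise it if $y_j$ is a constant plus a rational combination of earlier exponents. Hence $\operatorname{trdeg}_{\mathbb C(x)}E\le N$, where $N$ is the $\mathbb Q$-dimension of the span of the exponents modulo constants.

Choose $\xi\ne0$ over $\mathbb C(x,\lambda)$ with $\xi^Tv=\lambda\xi^T$. The zero block of $v$ and $\lambda\neq0$ force $\xi^TU\ne0$. Since $\xi^T\exp_m(v)U=e^\lambda\xi^TU$, both $\lambda$ and $e^\lambda$ are algebraic over $E$. If the claim failed, (3.1) would give transcendence degree at least $N+1$. ∎

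### 3.2 Reduction to matrix pencils

Suppose that the formula is differentiable at $0$ and that every $X_0$ in (2.5) is diagonalizable. For each spectral projector $P$ of $X_0$, we call the pencil $PX_1(v)|_{\operatorname{range}P}$ a *block*. Scalar steps give blocks of size one, and the auxiliary step gives the block $-\mu A$. We extend all blocks complex-linearly.

**Lemma 3.2.** *There are $c_1,\dots,c_J\in\mathbb Q$ such that every nonzero eigenvalue of every $v\in V_p\otimes\mathbb C$ equals $\sum_jc_j\omega_j$ for some eigenvalues $\omega_j$ of the blocks at $v$.*

*Proof.* Let $\chi(\lambda;v)$ be the polynomial $\det(\lambda I-v)$ with all factors $\lambda$ removed. We first show that its zero set is irreducible.

If $v\xi=\lambda\xi$ with $\lambda\ne0$ and $\xi\neq0$, then $\xi^T\xi=0$ and $\xi_1:=U^T\xi\ne0$. For any such $\xi=(\xi_1;\xi_2)$, the map $v\mapsto v\xi$ is onto $\{w\mid\xi^Tw=0\}$. Indeed, choose $H$ with $H\xi_1=w_2$. Then $\xi_1^T(w_1+H^T\xi_2)=0$, so $w_1+H^T\xi_2=\widehat A\xi_1$ for a skew-symmetric $\widehat A$. The triples $(v,\lambda,\xi)$ thus form an affine bundle over the product of $\mathbb C\setminus\{0\}$ and a Zariski open part of an irreducible quadric; here $n\ge3$, as in all our theorems. Projecting to $(v,\lambda)$ proves irreducibility.

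Take $c_0,c_j$ from Lemma 3.1. Form the product of $\chi(c_0+\sum c_jy_j;v)$ over all tuples $(y_j)$ of eigenvalues of the direct sum of the $X$ in (2.5). By symmetry it is a polynomial in the entries of $v$ and of these $X$. It vanishes on $D'$, hence on $D$.

Fix $v\in C$. There are then a root $\lambda$ of $\chi(\cdot\,;v)$ and a sequence $t\downarrow0$ along which $t\lambda=c_0+\sum c_jy_j(t)$, each $y_j(t)$ being an eigenvalue of some $X(tv)$. First-order perturbation theory for semisimple eigenvalues [6, Theorem II.5.4] gives, along a subsequence,
$$y_j(t)=y_j(0)+t\omega_j+o(t),$$
where $\omega_j$ is an eigenvalue of a block at $v$. Hence $\lambda=\sum c_j\omega_j$.

Consequently $\chi$ and the polynomial $\prod(\lambda-\sum c_j\omega_j)$, taken over all tuples $(\omega_j)$, have a common root for every $v\in C$. Their resultant vanishes identically, so they share a factor. By irreducibility, the second polynomial vanishes wherever $\chi$ does. ∎

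### 3.3 The exact size of differentiable structured formulas

Let $Z$ be a submanifold of a real vector space $V$, let $z\in Z$, and put $N=V/T_zZ$. For a curve $z+tu+t^2w+O(t^3)$ in $Z$, the class of $w$ in $N$ is a quadratic function $\mathrm{II}(u)$ of $u$. Up to a factor, it is the second fundamental form.

Let $L$ be a Hermitian pencil on $V$, and let $\omega$ be an eigenvalue of $L(z)$ with eigenprojector $P$. Its *splitting map* $Y(w)$ is the traceless part of $PL(w)|_{\operatorname{range}P}$.

**Lemma 3.3.** *Suppose that the eigenvalue multiplicities of $L$ are constant on $Z$ near $z$. Then $Y$ vanishes on $T_zZ$. For orthonormal $f,g\in\operatorname{range}P$ and $u\in T_zZ$,*
$$f^*Y(\mathrm{II}(u))g=-\sum_e\frac{(f^*L(u)e)(e^*L(u)g)}{\omega-\omega_e},\tag{3.2}$$
*where $e$ runs through any orthonormal eigenbasis of $L(z)$ in $\ker P$, with eigenvalues $\omega_e$.*

*Proof.* Let $z(t)$ be a curve as above, let $\omega(t)$ continue $\omega$, and let $R$ be the pseudoinverse of $\omega I-L(z)$. The matrix $L(z(t))-\omega(t)I$ has constant rank, and its diagonal block on $\ker P$ is invertible. The Schur complement of that block therefore vanishes:
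$$PL(z(t))P+t^2PL(u)RL(u)P=\omega(t)P+O(t^3).$$
Thus $Y(u)=0$, and $-Y(w)$ is the traceless part of $PL(u)RL(u)P$ on $\operatorname{range}P$. This gives (3.2). ∎

**Theorem 3.4.** *Let $n\ge5$ and $2\le p<n$. Every structured formula that is differentiable at $0$ contains an exponential step of size at least $n-1$. If $p\ge3$ or $n$ is odd, it contains one of size at least $n$, and (2.1) attains this bound.*

*Proof.* Each generator of an exponential step has a real skew-symmetric $X_0$. The block for the eigenvalue $0$ is real and skew-symmetric. The other blocks are skew-Hermitian and have at most half the size of the generator. Apply Lemma 3.2 to the eigenvalue $i\|v\|_2$ and take imaginary parts. For all real $v\neq0$,
$$\|v\|_2=\sum_jc_j\omega_j,\tag{3.3}$$
where each $\omega_j$ is now an eigenvalue of one of finitely many Hermitian pencils. These are real linear forms and $-i$ times the skew-Hermitian blocks. We restrict them to $V=V_3$ if $p\ge3$, and put $V=V_2$ otherwise.

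*Step 1: A manifold of double eigenvalues.* Let
$$z_0=\begin{pmatrix}0&-I_2\\I_2&0\end{pmatrix}\oplus0\in V_2 .$$
The largest eigenvalue of $iz_0$ is $1$, with eigenvectors $(e_j+ie_{j+2})/\sqrt2$, $j=1,2$. Let $Z$ be the set of $v\in V$ near $z_0$ for which the largest eigenvalue of $iv$ is double, and let $Y_*$ be the corresponding splitting map.

For $w=\left(\begin{smallmatrix}S&-M^T\\M&0\end{smallmatrix}\right)\oplus0$ with $2\times2$ blocks, $iw$ compresses to $\frac12(iS+M+M^T)$ on the eigenspace at $z_0$. So $Y_*$ maps onto the traceless Hermitian $2\times2$ matrices. Represent $iv$ in a smooth orthonormal basis of its dominant two-dimensional invariant subspace. The traceless part of this matrix defines $Z$, and its derivative on $Z$ is $Y_*$. Hence $Z$ is a submanifold of codimension three with $T_zZ=\ker Y_*$.

It follows that $|w|:=\|Y_*(w)\|_2$ is a Euclidean norm on $N$. The one-sided derivative of $\|\cdot\|_2$ at $z\in Z$ in direction $w$ is $|w|$ plus a linear form.

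*Step 2: The curvature of $Z$.* Let $u=\left(\begin{smallmatrix}0&-W^T\\W&0\end{smallmatrix}\right)$ with $W=(w_1,w_2,w_3,0)\in\mathbb R^{(n-4)\times4}$, where $w_3=0$ if $V=V_2$. Then $u\in T_{z_0}Z$. For the pencil $iv$, the matrix $PL(u)RL(u)P$ from the proof of Lemma 3.3 is half the Gram matrix of $w_1+iw_3$ and $w_2$. In suitable coordinates on $N$, therefore,
$$\mathrm{II}(u)=\bigl(w_1^Tw_1-w_2^Tw_2+w_3^Tw_3,\ \ 2w_1^Tw_2,\ \ 2w_2^Tw_3\bigr).$$
For a complex functional $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ on $N$, the form $\gamma\circ\mathrm{II}$ has on these $u$ the matrix
$$\begin{pmatrix}\gamma_1&\gamma_2&0\\\gamma_2&-\gamma_1&\gamma_3\\0&\gamma_3&\gamma_1\end{pmatrix}\otimes I_{n-4}.$$
For $V_2$, the last row and column of the first factor are omitted. After shrinking $Z$, the following holds at every $z\in Z$.

- (a) If $V=V_3$, then $\operatorname{rank}(\gamma\circ\mathrm{II})\ge2(n-4)$ for all $\gamma\ne0$, and the rank is at least $3(n-4)$ for some real $\gamma$.
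- (b) If $V=V_2$, there are coordinates on $N$ in which $\operatorname{rank}(\gamma\circ\mathrm{II})\ge2(n-4)$ whenever $\gamma_1^2+\gamma_2^2\ne0$.

At $z_0$, both statements are read off from the matrix. Statement (a) persists nearby, by semicontinuity of the rank and compactness of the unit sphere of functionals. In case (b), (2.4) shows that $Z$ is given by $a=0$ and $\Gamma\in\mathbb R_{>0}I_2$. This set is one orbit under scaling and conjugation by $I_2\oplus O(n-2)$, so (b) holds at all of its points.

*Step 3: Some eigenvalue splits in every normal direction.* Choose $z\in Z$ at which the total number of distinct eigenvalues of the individual pencils is maximal. Their multiplicities are then constant on $Z$ near $z$, and Lemma 3.3 applies.

Identify $N$ with a complement of $T_zZ$. For $w\in N$, differentiate (3.3) along a sequence $z+tw$, $t\downarrow0$, on which the choice of eigenvalues is fixed. This gives
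$$|w|=\ell(w)+\sum_jc_j\eta_j(w),$$
where $\ell$ is linear and $\eta_j(w)$ is an eigenvalue of a splitting map $Y_j(w)$. Only finitely many choices occur. So on some ball in $N$ the identity holds with one choice and with analytic $\eta_j$.

Suppose that each $Y_j$ annihilates a vector $d_j\in N\setminus\{0\}$. Then $\partial_{d_j}\eta_j=0$. Adding two further directions to remove $\ell$, we find a product of directional derivatives that annihilates $|w|$ on the ball. But induction gives
$$\partial_{d_1}\cdots\partial_{d_r}|w|=|w|^{1-2r}\Bigl(\kappa_r\prod_j\langle d_j,w\rangle+|w|^2h(w)\Bigr)$$
with $\kappa_r\ne0$ and a polynomial $h$. The bracket is nonzero, because $|w|^2$ divides no product of nonzero linear forms.

Hence some pencil $L$, of size $m$, has at $z$ an eigenvalue $\omega$ whose splitting map $Y$ is injective on $N$. Its multiplicity $k$ is at least two.

*Step 4: Counting terms.* There are orthonormal eigenvectors $f,g$ for $\omega$ such that $\gamma=f^*Y(\cdot)g$ satisfies
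$$\operatorname{rank}(\gamma\circ\mathrm{II})\ge2(n-4).$$
In case (a), it suffices that $\gamma\ne0$. This can be arranged because a nonscalar matrix has a nonzero off-diagonal entry in some orthonormal basis. In case (b), put $T=Y(1,0,0)+iY(0,1,0)$, which is nonscalar. Then $\gamma_1^2+\gamma_2^2=(f^*Tg)(f^*T^*g)$. Both factors are nonzero analytic functions on the connected manifold of orthonormal pairs in $\mathbb C^k$, so their product is nonzero somewhere.

The sum in (3.2) thus has at least $n-4$ nonzero terms, and
$$m-k\ge n-4.\tag{3.4}$$
If $L$ comes from a nonzero eigenvalue of $X_0$, the generator has size at least $2m\ge2(n-2)\ge n$. Otherwise $L$ is $-i$ times a real skew-symmetric pencil, and there are two cases.

If $\omega\ne0$, then $\bar f,\bar g$ are orthonormal eigenvectors for $-\omega$. Include them in the basis in (3.2). Their two terms vanish, because $f^*L(u)\bar f=g^TL(u)g=0$. Hence $m-k-2\ge n-4$, and $m\ge n$.

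If $\omega=0$, then in a real basis $Y$ maps $N$ injectively into $i\operatorname{skew}(k)$, so $k\ge3$. By (3.4), $m\ge n$ unless $k=3$ and $m=n-1$. In that event $n-4=m-k$ is the rank of a skew-symmetric matrix, so $n$ is even. Moreover, $Y$ is onto $i\operatorname{skew}(3)$, and every real functional on $\operatorname{skew}(3)$ is a multiple of $S\mapsto f^TSg$ with real orthonormal $f,g$. So (3.2) gives $\operatorname{rank}(\gamma\circ\mathrm{II})\le2(n-4)$ for all real $\gamma$. By (a), this is possible only if $p=2$.

In every case the size obtained exceeds $p$, so the step in question is not the auxiliary one. ∎

### 3.4 Jordan blocks in differentiable reduced formulas

We now drop skew-symmetry. Real double eigenvalues are replaced by complex branch points.

**Theorem 3.5.** *Let $2\le p\le n-4$. If a formula is differentiable at $0$ and all matrices $X_0$ in (2.5) are diagonalizable, then it contains an exponential step of size at least $n-3$.*

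*Proof.* We first show that a holomorphic eigenvalue $\omega(v)$ of a complex $m\times m$ pencil $L$ has a Hessian of rank at most $2(m-1)$. For a simple eigenvalue, the second-order term is $f^TL(w)RL(w)g$, where $f,g$ are left and right eigenvectors with $f^Tg=1$ and the reduced resolvent $R$ has rank $m-1$. This gives the bound, also if a constant matrix is added to $L$.

In general, consider $L(v)+\varepsilon\operatorname{diag}(1,\dots,m)$. Its discriminant is $\varepsilon^r(h(v)+O(\varepsilon))$ for a polynomial $h\not\equiv0$. On a closed ball where $h\ne0$, its eigenvalues are simple, holomorphic and bounded for small $\varepsilon\ne0$. By Montel's theorem, they converge along a sequence $\varepsilon\to0$ to the eigenvalues of $L$. The rank bound passes to the limit, and then to all points by density.

Restrict the blocks to $V_2\otimes\mathbb C$, and put $\delta=(a^2+\operatorname{tr}\Gamma)^2-4\det\Gamma$. Consider the point with $a=1$, $b_1=ie_1$ and $b_2=2ie_2$. There $\delta=0$ and $\partial_a\delta\ne0$. Filling the last $n-4$ entries of $b_1,b_2$ with vectors $w_1,w_2$ changes $\delta$ by $8w_1^Tw_1-4w_2^Tw_2$ plus quartic terms. So the Hessian of $\delta$ has rank at least $2(n-4)$ on $\ker d\delta$, at this point and nearby.

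Use local coordinates $(\delta,x')$. After moving the base point slightly within $\{\delta=0\}$, the eigenvalue multiplicities of the blocks are constant on the part $\delta\ne0$ of a polydisc. The eigenvalues are bounded, so they are holomorphic functions of $(\delta^{1/r},x')$ for some even $r$.

By (2.4), $v$ has an eigenvalue with $2\lambda^2=-a^2-\operatorname{tr}\Gamma+\sqrt\delta$. It is close to $\sqrt2$, and its expansion contains $\delta^{1/2}$. By Lemma 3.2 and the identity theorem, $\lambda=\sum c_j\omega_j$ for a fixed choice of branches. Hence an eigenvalue of some block has an expansion
$$\omega=\omega_0(x')+c(x')\delta^\kappa+\cdots,\qquad0<\kappa<1,\quad c\not\equiv0 .$$
Fix $x'$ with $c(x')\ne0$ and let $\delta\to0$. By the chain rule, on $\ker d\delta$,
$$\operatorname{Hess}\omega=(\partial_\delta\omega)\operatorname{Hess}\delta+O(1),\qquad|\partial_\delta\omega|\to\infty .$$
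Thus $\operatorname{Hess}\omega$ has rank at least $2(n-4)$ somewhere, and the block has size at least $n-3$. As $n-3>p$, it belongs to an exponential step of the original formula. ∎

### 3.5 Optimality of the size $2p$

In the rest of this section, $5\le p\le n/2$, and differentiability is not assumed. Write
$$\det(\lambda I-v)=\lambda^{n-2p}q(\lambda^2;v),$$
where $q(\tau;v)$ is monic of degree $p$ in $\tau$. Let $\mathcal B\supset D$ be an open ball centered at $0$, possibly all of $T_U$. Let $\mathcal K$ be the field of quotients of real-valued analytic functions on $\mathcal B$.

**Lemma 3.6.** *The Galois group of $q$ over $\mathcal K(i)$, and hence over $\mathbb C(x)$, is the symmetric group $S_p$.*

*Proof.* Otherwise the group is already smaller over a finitely generated extension of $\mathbb C(x)$ in $\mathcal K(i)$. The elements of this field extend meromorphically to a complex ball about $0$. It thus suffices to realize every permutation of the roots by continuation along a loop in that ball.

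Take $A=0$ and $H=(\Sigma;0)$ with a small matrix $\Sigma=\operatorname{diag}(\sigma_j)$. The roots are $-\sigma_j^2$. Move the $\sigma_j$ in $\mathbb C$, keeping their squares distinct, until they are permuted as desired. Then return to $\Sigma$ by conjugating along a path in $SO(p)$ from $I$ to a signed permutation matrix. The roots stay fixed on the way back. ∎

The next lemma adapts the Abel–Ruffini argument.

**Lemma 3.7.** *Let $K_0\supset\mathbb C(x)$ be a function field that is closed under partial derivatives. Suppose that the Galois group of $q$ over $K_0$ contains the alternating group $\mathfrak A_p$. Then the formula has a generator with an eigenvalue outside $K_0$ whose size is at least $p$, and at least $2p$ if it is skew-symmetric.*

*Proof.* Suppose not. Adjoin the members of the extended formula to $K_0$ in order. Before each spectral or exponential step, adjoin all eigenvalues of the generator, and for an exponential step also their exponentials. All resulting fields $K$ are closed under partial derivatives.

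Eigenvalues outside $K_0$ come from generators of size less than $p$, or from skew-symmetric ones of size less than $2p$, such as the auxiliary one. They are obtained by splitting a polynomial of degree less than $p$ and possibly taking square roots.

Next let an adjoined exponential or logarithm $w$ be algebraic over the current field $K$, with minimal polynomial $w^d+a_1w^{d-1}+\dots+a_d$. Differentiate this relation and use minimality. For $w=e^y$ one finds that $w^d/a_d$ is constant. For a logarithm one finds that $w+a_1/d$ is constant.

So each extension is purely transcendental, cyclic, or Galois of degree at most $(p-1)!$. Transcendental extensions do not change the Galois group of $q$. The others replace it by a normal subgroup whose quotient is cyclic or has order less than $p!/2$. Since $p\ge5$, that subgroup still contains $\mathfrak A_p$.

Thus $q$ is irreducible over the last field. This field contains all exponents, so by Lemma 3.1 it contains a root of $q$, a contradiction. ∎

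Taking $K_0=\mathbb C(x)$ proves the following.

**Theorem 3.8.** *Let $5\le p\le n/2$. If all generators of size at least $p$, in both spectral and exponential steps, are skew-symmetric, then the formula has a generator of size at least $2p$. Formula (2.2), with Gram–Schmidt orthogonalization, attains this bound.*

### 3.6 Elementary functions of normal matrices

For $A=0$, which covers the Grassmann geodesics, Nguyen [10] gives the expression
$$U\cos\sqrt G+\Delta\,\frac{\sin\sqrt G}{\sqrt G},\qquad G=H^TH .$$
It applies entire functions to one symmetric $p\times p$ matrix that is polynomial in $\Delta$. We show that this cannot be extended to general $A$ with a size independent of $n$.

The *level* of a field is the least number of squares with sum $-1$. It is unchanged by adjoining indeterminates. Pfister [11] proved that for every power of two $s$ there is a field $F_0\supset\mathbb R$ of level $s$. We combine this with a variant of Rellich's theorem on the analyticity of eigenvalues.

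**Lemma 3.9.** *Let $F\supset\mathbb R$ have level $s\ge m$. If $X\in F((\varepsilon))^{m\times m}$ commutes with $X^T$, then its characteristic polynomial splits over $\overline F((\varepsilon))$.*

*Proof.* No nonzero $\xi\in F^m$ has $\xi^T\xi=0$. So $M^TM=0$ implies $M=0$ in $F^{m\times m}$, and symmetric nilpotent matrices vanish. If a nilpotent $M$ commutes with $M^T$, then $M^TM$ is nilpotent, and again $M=0$.

Let $\mathcal A$ be the commutative unital $F((\varepsilon))$-algebra generated by $X$ and $X^T$, and let $d$ be its dimension. The ring $\mathcal O=\mathcal A\cap F[[\varepsilon]]^{m\times m}$ is free of rank $d$ over $F[[\varepsilon]]$. Its reduction $\mathcal O/\varepsilon\mathcal O$ embeds in $F^{m\times m}$ as a commutative algebra closed under transposition. It has no nonzero nilpotents, so it is a product of fields. In characteristic zero, such an algebra is generated by one element with a separable minimal polynomial of degree $d$.

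Lift this element to $T\in\mathcal O$. By Nakayama's lemma, $I,T,\dots,T^{d-1}$ is a basis of $\mathcal O$. The minimal polynomial of $T$ therefore has a separable reduction, and by Hensel's lemma it splits over $\overline F[[\varepsilon]]$. As $X$ is a polynomial in $T$ over $F((\varepsilon))$, the claim follows. ∎

**Theorem 3.10.** *Let $5\le p\le n/2$, and let $s$ be the largest power of two with $s\le n-2$. Suppose that the generators of all spectral and exponential steps are real normal matrices with entries in $\mathcal K$. Then one of them has size at least $s+1>n/2$.*

The hypothesis admits all rational entries and all entries analytic on $\mathcal B$. Arithmetic and scalar steps are unrestricted.

*Proof.* Take $F_0$ of level $s$ and $c\in F_0^s$ with $c^Tc=-1$. Put $c'=(-c_2,c_1,\dots,-c_s,c_{s-1})$, and pad both vectors with zeros to length $n-2$. Define $v_0\in V_2\otimes F_0$ by $a=1$, $b_1=c$ and $b_2=2c'$. Then $\Gamma=\operatorname{diag}(-1,-4)$, and (2.4) gives
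$$q(\tau;v_0)=\tau^{p-2}(\tau-2)^2,\qquad\partial_aq(2;v_0)=2^p.\tag{3.5}$$

Let $v_1$ be an element of $V_p$ with indeterminate coordinates, and let $F=F_0(v_1)$. Substitute $v=\varepsilon v_0+\varepsilon^2v_1$ into the Taylor series at $0$ of a function $h$ analytic on $\mathcal B$. In the coefficient of $\varepsilon^{2d}$, the part of degree $d$ in $v_1$ is the $d$th Taylor term of $h$ evaluated at $v_1$. The substitution is therefore injective, and it embeds $\mathcal K$ in $F((\varepsilon))$.

The image of $q$ does not split over $\overline F((\varepsilon))$. Otherwise, by homogeneity, the monic polynomial $q(\tau;v_0+\varepsilon v_1)$ would split over $\overline F[[\varepsilon]]$ and have a root $\tau(\varepsilon)$ with $\tau(0)=2$. Differentiating at $\varepsilon=0$, where this root is double, gives $d_vq(2;v_0)[v_1]=0$. This contradicts (3.5).

Suppose now that all generators have size at most $s$. Let $K_0$ be the extension of $\mathcal K(i)$ by all their eigenvalues. It is a splitting field, and by Lemma 3.9 the embedding extends to $K_0\to\overline F((\varepsilon))$. So $q$ does not split over $K_0$. By Lemma 3.6, its Galois group over $K_0$ is a nontrivial normal subgroup of $S_p$, and hence contains $\mathfrak A_p$. This contradicts Lemma 3.7. Finally, $2s\ge n-1$ gives $s+1>n/2$. ∎

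## 4. Examples

### 4.1 A Lipschitz formula of size $2p$

For $n\ge2p$, formula (2.2) remains valid with the polar factor $B=(H^TH)^{1/2}$ in place of the triangular one [14]. The map $H\mapsto B$ has Lipschitz constant at most $\sqrt2$ in the Frobenius norm [1]. So differentiability in Theorem 3.4 cannot be weakened to Lipschitz continuity.

### 4.2 Two exceptional dimensions

For $(n,p)=(8,2)$, the bound $n-1$ of Theorem 3.4 is attained. Let $\pm i\theta_1,\pm i\theta_2$ be the nonzero eigenvalues of $v$. A half-spin representation maps $\operatorname{skew}(8)$ linearly to itself. Its weights are $\frac12(\pm\theta_1\pm\theta_2\pm\theta_3\pm\theta_4)$ with an even number of minus signs.

On $V_2$ we have $\theta_3=\theta_4=0$, so each eigenvalue $\frac i2(\pm\theta_1\pm\theta_2)$ of the image is double. Each has an eigenvector with last entry zero, and so survives the deletion of the last row and column. On a small open cone, the exponential of the resulting $7\times7$ pencil yields $e^{i(\theta_1\pm\theta_2)/2}$ through spectral and arithmetic steps. Interpolation then gives $\exp_m(v)$.

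For $n=4$, the isomorphism $\operatorname{skew}(4)\cong\operatorname{skew}(3)\oplus\operatorname{skew}(3)$ gives two pencils with the eigenvalues $i(\theta_1+\theta_2)$ and $i(\theta_1-\theta_2)$. In the same way, size three suffices. The assumption $n\ge5$ is therefore needed for the bound $n$.

## 5. Discussions

Each of the three known formulas meets a barrier proved here. For $n\ge5$ and $3\le p<n$, (2.1) has the least size among differentiable structured formulas. For $5\le p\le n/2$, (2.2) has the least size among formulas with skew-symmetric generators. For $p\ge2$ and $2p<n-3$, every differentiable formula as small as (2.3) shares its defectiveness at zero.

These results concern exact formulas. They do not bound the cost of approximating the exponential, for instance by exploiting the low rank of $v$.

Three questions remain open. For $p=2$ and even $n\ge6$, $n\ne8$, we have not decided between the sizes $n-1$ and $n$. We do not know whether the bound $n-3$ in Theorem 3.5 is attained. In Theorem 3.10, the true size lies between $s+1$ and $n$; these differ by one when $n-2$ is a power of two, and by less than a factor of two in general.
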